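# Estimating the Wasserstein Distance from a Sample Stream Needs Nearly Linear Memory in Three or More Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

On the line, the Wasserstein distance can be estimated at the statistical rate from a stream of $n$ samples using $\widetilde O(\sqrt n)$ space. We show that no polynomial saving is possible in any fixed dimension $d\ge3$. Every algorithm that estimates $W_1$ on $[0,1]^d$ to additive error $\varepsilon$ from $n$ i.i.d. samples with $S$ bits of memory satisfies $n^2S\ge\varepsilon^{-3d+o(1)}$. Hence the rate $n^{-1/d}$, which is minimax up to a logarithmic factor, requires $n^{1-o(1)}$ bits. This holds with unlimited computation, and even when one of the two distributions is known. When the data are split between two clients, they must exchange $\varepsilon^{-d+o(1)}$ bits, whatever the number of rounds. The full histogram is therefore an optimal mergeable summary up to a subpolynomial factor. The lower bounds extend to every cost $W_p^p$, with $d/p$ in place of $d$. The proof hides a bit in a minimum cut, draws the cut problem in $\mathbb R^d$ at many scales, and converts indistinguishability by polynomials into a memory bound.

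## 1 Introduction

A distance between two distributions is a single number. One may therefore hope to estimate it with far less memory than is needed to describe either distribution. We study this hope for optimal transport.

**Wasserstein Distance from Sample Streams.** Basu and Chanda (2025) estimate $W_1$ between univariate distributions at rate $n^{-1/2}$ with mergeable summaries of size $\widetilde O(\sqrt n)$. They leave the multivariate problem open. On $[0,1]^d$ with $d\ge3$, the plug-in estimator has error $O(n^{-1/d})$ (Fournier and Guillin, 2015). No estimator improves on this by more than a logarithmic factor (Niles-Weed and Rigollet, 2022). A histogram at that resolution has $n$ cells, so bucketing saves nothing.

Savings are known for sliced distances (Nguyen, 2025), and grid sketches have been analysed for smooth densities (Jacobs and Phillips, 2026). Moreover, a large histogram need not imply large memory: entropy can be estimated with a constant number of words (Acharya et al., 2019). This leads to our first question.

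> *Can the multivariate Wasserstein distance be estimated at its statistical rate with $n^{1-\Omega(1)}$ memory?*

**Mergeable Summaries.** When samples arrive at several sources, the size of a summary is also a communication cost. Small sketches approximate planar transport within a large constant factor (Andoni et al., 2009). The lower bounds we know are far below the histogram size. They are logarithmic in the number of points (Andoni et al., 2008), or they exclude sketches of constant size (Andoni et al., 2015). Standard reductions from Gap-Hamming give at most $\varepsilon^{-2}$. This leads to our second question.

> *Is there a mergeable summary for additive error $\varepsilon$ that is polynomially smaller than the histogram with $\varepsilon^{-d}$ cells?*

**Our contributions** answer both questions negatively for general distributions on $[0,1]^d$, for every $d\ge3$.

1. *Nearly linear memory is necessary.* We prove $n^2S\ge\varepsilon^{-3d/p+o(1)}$ for estimating $W_p^p$ from i.i.d. streams (Theorem 8). The memory needed at the statistical rate is thus $n^{1\pm o(1)}$, for $W_1$ when $d\ge3$ and for $W_2^2$ when $d\ge5$ (Corollary 10).

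2. *The exact communication exponent.* Two clients need $\varepsilon^{-d+o(1)}$ bits to estimate $W_1$ (Theorem 9). This determines the size of mergeable summaries up to a subpolynomial factor.

3. *A minimum cut that hides its answer.* We build networks on $N$ input bits in which a hidden bit changes the cut value by $N^{1-o(1)}$, although any $N^{1-o(1)}$ inputs are exactly independent of that bit (Theorem 5).

**Earlier techniques.** The closest predecessors of Theorem 5 are the query lower bounds for matching size of Behnezhad, Roghani and Rubinstein (2023, 2024), who recursively conceal a few useful edges among many useless ones. We need exact moment matching on a fixed, known network. For this we use the idea of amplifying degree by repeated encoding (Bun and Thaler, 2017; Sherstov, 2022) and a variant of the dual polynomial for OR (Špalek, 2008).

Theorem 7 belongs to the study of the random-query model (Raz and Zhan, 2020; Dinur, 2024), in which Garg, Sundaresan and Velusamy (2026) consider XOR functions. Our proof combines the information bound of Barnes, Han and Özgür (2020) with Fourier bookkeeping in the spirit of Zhandry (2019). The last step of Theorem 9 is the pattern matrix method (Sherstov, 2011).

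## 2 Preliminaries

**Notations.** We write $[k]=\{1,\dots,k\}$, $(a)_+=\max(a,0)$ and $\chi_I(z)=(-1)^{\sum_{i\in I}z_i}$. The dimension $d$, the exponent $p\ge1$ and the slack parameters $\gamma,\delta$ are fixed. Hidden constants may depend on them.

### 2.1 Transport Costs

For measures of equal mass, $W_p^p(\mu,\nu)$ is the minimum of $\int\|v-w\|^p\,d\pi(v,w)$ over couplings $\pi$. The norm is Euclidean. For finitely supported measures and any finite set $V\supseteq\operatorname{supp}\mu$, linear programming duality gives

$$-W_p^p(\mu,\nu)=\min_{g\in\mathbb R^V}\Big\{\sum_w\nu(w)\max_{v\in V}\big(g_v-\|v-w\|^p\big)-\sum_v\mu(v)g_v\Big\}.\tag{1}$$

### 2.2 Networks and Pinning

A *network* is a directed graph with rational weights $c_{ab}\ge0$ and two terminals $\bot,\top$. Its *energy* is the cut function

$$\sum_{a,b}c_{ab}(g_a-g_b)_+,\qquad g_a\in\{0,1\},\quad g_\bot=0,\quad g_\top=1.$$

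In particular, $g_a$ and $|g_a-g_b|$ are energies. We often identify a vertex with its variable. When networks are combined, they share their terminals.

Some vertices are *inputs* and some are *outputs*. To *feed* a string $y$ is to add $\sum_j|g_j-y_j|$ to the energy, where $j$ ranges over the inputs. The *response* is the resulting function of the outputs after minimising over all other variables.

**Definition 1 (Pinning).** A function $\Phi$ of Boolean variables *pins $v$ to $b$ with strength $\lambda$* if changing $v$ from $1-b$ to $b$ lowers $\Phi$ by at least $\lambda$, for every assignment of the other variables.

Pinning survives minimisation over other variables, and the addition of terms that do not contain $v$.

**Lemma 2 (Pinning Rules).**

(a) *Fixing.* Suppose $\Phi$ pins $v$ to $b$ with strength $\lambda$, and changing $v$ to $b$ raises $\Gamma$ by at most $\lambda$. Then we may fix $v=b$ when minimising $\Phi+\Gamma$.

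(b) *Voting.* Suppose $\Phi$ pins $r'>r/2$ of the variables $v_1,\dots,v_r$ to $b$ with strength $\lambda$. Let $o$ be a new variable. Then $\min_v\{\Phi+\lambda\sum_j|o-v_j|\}$ pins $o$ to $b$ with strength $(2r'-r)\lambda$.

(c) *Buffering.* If a one-variable function $\Phi$ pins $v$ to $b$ with strength $\lambda$, then $\min_v\{\Phi(v)+\lambda|o-v|\}=\Phi(b)+\lambda|o-b|$.

*Proof.* Part (a) is immediate, and it implies (c). For (b), fix the $r'$ pinned variables using (a). Changing $o$ to $b$ then saves $r'\lambda$ and costs at most $(r-r')\lambda$. ∎

### 2.3 Bounded Indistinguishability

**Definition 3 (Bogdanov et al., 2016).** Two distributions on $\{0,1\}^N$ are *indistinguishable below degree $K$* if every real polynomial of degree less than $K$ has the same mean under both.

## 3 Problem: Estimating Transport Costs with Bounded Memory

Let $\mu,\nu$ be probability measures on $[0,1]^d$. An *$(n,S)$-algorithm* reads $n$ i.i.d. samples from each, in one pass. Between samples it occupies one of $2^S$ states, where $S\ge1$. Each update is an arbitrary randomised function of the time, the state and the new sample. The output is a function of the final state, and public randomness is free. The algorithm is *$\varepsilon$-accurate* if, for all $\mu,\nu$,

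$$\mathbb P\big[\,|\widehat W-W_p^p(\mu,\nu)|\le\varepsilon\,\big]\ge2/3.$$

In the *two-client problem*, each client holds a multiset of points, $\mu$ is the empirical measure of their union, and $\nu$ is public. The clients may interact freely and must meet the same guarantee.

**Structural Assumptions.** We assume bounded support and no smoothness. The hard distributions have finite support. The algorithm may be given $\nu$ exactly.

## 4 Lower Bounds for Multivariate Wasserstein Estimation

The proof has three steps. *First*, we hide a bit in a minimum cut. *Second*, we realise the cut as a transport cost, fitting $\varepsilon^{-d/p+o(1)}$ input bits into the unit cube. *Finally*, we show that a stream with small memory cannot recover the bit.

### 4.1 Hiding a Bit in a Minimum Cut

The starting point is a randomised code that a network can decode. It divides the degree of every test by $D$, while its length and strength deteriorate only by a factor of order $D^\gamma$.

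**Lemma 4 (Degree-Reducing Code).** For every $\gamma\in(0,1)$ there are constants $c\in(0,1)$, $h\ge1$ and $\eta\le1/32$ with the following property. For every $k$ and every $D\ge1/h$, there are a randomised binary encoding $\mathrm{Enc}_D$ of $\{0,1\}^k$, a network with $k$ outputs, and a strength $\lambda_D\in[(hD)^{-\gamma},1]$, such that:

(a) The codeword length is between $k$ and $k(hD)^\gamma$.

(b) For every $z\in\{0,1\}^k$ and $w\in[k]$, the response to $\mathrm{Enc}_D(z)$ pins output $w$ to $z_w$ with strength $\lambda_D$, with probability at least $1-\eta$.

(c) If $P$ has degree $j\le ck$, then $\mathbb E\,P(\mathrm{Enc}_D(z))$ is a polynomial in $z$ of degree at most $j/\max(D,1)$.

Each message bit is written as the OR of a sparse string on the edges at one vertex of a graph. Every edge bit is then masked by random bits at its two endpoints. A test learns about the message only by reading many vertex masks or by closing a long cycle. The decoder, however, places only constant load on a typical mask, because few edges carry a one.

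We turn this code into a network of constant size and iterate it along a tree. Let $\mathcal G$ be a network with one output and $B$ designated vertices, called *sockets*, and let $\Lambda$ be an integer. The network $\mathcal T_L$ is a complete $B$-ary tree of copies of $\mathcal G$, at heights $1,\dots,L$. The weights at height $\ell$ are multiplied by $\Lambda^{\ell-1}$, and the output of each child is identified with a socket of its parent. The $N=B^L$ sockets at height one are the *leaves*. The top output is the *root*. Put $K=\Lambda^L$.

We say that $z\in\{0,1\}^N$ *decodes to $b$* if the following holds. Whenever each leaf $i$ carries a one-variable term pinning it to $z_i$ with strength one, the response pins the root to $b$ with strength $K$.

**Theorem 5 (A Hard Minimum Cut).** For every $\gamma\in(0,1)$ there are arbitrarily large $B$, an integer $\Lambda\in[B^{1-\gamma},B]$ and a network $\mathcal G$ with the following property. For every $L$ there are distributions $\mathcal D_0,\mathcal D_1$ on $\{0,1\}^N$, indistinguishable below degree $K$, such that $z\sim\mathcal D_b$ decodes to $b$ with probability at least $0.99$.

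The proofs of Lemma 4 and Theorem 5 are in Appendix A.

### 4.2 From Minimum Cuts to Transport Costs

Fix a nonconstant function $f:\{0,1\}^m\to\{0,1\}$. For $x\in\{0,1\}^{N\times m}$, let $f(x)\in\{0,1\}^N$ be the result of applying $f$ to each row. A *noisy read* of $x$ reveals a uniformly random position together with the bit at that position, flipped independently with probability $1/3$.

**Theorem 6 (Geometric Realisation).** Fix $d\ge3$, $p\ge1$, $f$, and a network $\mathcal G$ from Theorem 5. For all large $L$ there are finitely supported probability measures $\mu_x^\beta$ and $\nu^\beta$ on $[0,1]^d$, for $\beta\in\{0,1\}$, such that:

(a) A sample from $\mu_x^\beta$ can be generated from one noisy read of $x$.

(b) $\mu_x^\beta$ is the empirical measure of $O(L^2N)$ points, each of which depends on at most one bit of $x$.

(c) If $f(x)$ decodes to $b$, then $b$ is a fixed function of any estimates of the two costs $W_p^p(\mu_x^\beta,\nu^\beta)$ that have error at most

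$$\varepsilon_L=c'\,\big(3\lceil B^{1/d}\rceil\big)^{-pL}\,\frac{K}{L^2N}.$$

Here $c'>0$ does not depend on $L$.

We draw the tree in nested cubes and replace each arc by a chain of supply and demand points. The steps of a chain are proportional to the size of its cube, so long wires need little mass. Three dimensions allow the wires to avoid one another. The proof is in Appendix B.

### 4.3 From Indistinguishability to Memory

At the sample sizes of interest, the stream visits every input bit many times. We therefore cannot divide the bits between two parties who simulate consecutive parts of the stream. Instead, we split each bit into shares, so that a short stretch of the stream misses at least one share of every bit.

**Theorem 7 (Memory Bound for Noisy Reads).** Fix $\gamma\in(0,1)$ and an integer $m\ge3/\gamma$, and let $N$ be large. Let $\mathcal D_0,\mathcal D_1$ on $\{0,1\}^N$ be indistinguishable below degree $K$. Draw a uniform bit $b$, then $z\sim\mathcal D_b$, and then a uniform $x\in\{0,1\}^{N\times m}$ with row parities $z$. Suppose an algorithm with $S$ bits of memory guesses $b$ from $n$ noisy reads with probability at least $0.9$. Then $n\ge K$, and

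$$T^2S=\Omega(K),\qquad\text{where }T=\big\lceil n/\lfloor N^{1-\gamma}\rfloor\big\rceil.$$

The proof is in Appendix C. These three theorems give the main result.

**Theorem 8 (Memory–Sample Tradeoff).** Fix $d\ge3$, $p\ge1$ and $\delta>0$. For all sufficiently small $\varepsilon$, every $\varepsilon$-accurate $(n,S)$-algorithm for $W_p^p$ on $[0,1]^d$ satisfies

$$n^2S\ge\varepsilon^{-3d/p+\delta}.$$

*Proof.* Take $\gamma$ small, and apply Theorem 5 with $B^\gamma\ge6^d$. Then $3\lceil B^{1/d}\rceil\le B^{(1+\gamma)/d}$. Apply Theorem 6 with $f$ the parity of $m=\lceil3/\gamma\rceil$ bits. For large $L$,

$$\varepsilon_L\ge N^{-\theta},\qquad\theta=p(1+\gamma)/d+2\gamma.$$

Choose the largest $L$ with $N\le\varepsilon^{-1/\theta}$. Then $\varepsilon\le\varepsilon_L$ and $N\ge\varepsilon^{-1/\theta}/B$.

For each $\beta$, run the estimator a constant number of times on fresh samples from $(\mu_x^\beta,\nu^\beta)$ and take the median. By Theorems 5 and 6, this recovers $b$ with probability at least $0.9$, using $O(n)$ noisy reads and $O(S)$ bits.

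Theorem 7 first gives $n=\Omega(K)=\Omega(N^{1-\gamma})$, so $T=O(n/N^{1-\gamma})$. It then gives $n^2S=\Omega(N^{3-3\gamma})$. Finally, $(3-3\gamma)/\theta\to3d/p$ as $\gamma\to0$. ∎

The same instances, with a different $f$, are hard for communication.

**Theorem 9 (Communication).** Fix $d\ge3$, $p\ge1$ and $\delta>0$. For all sufficiently small $\varepsilon$, every $\varepsilon$-accurate two-client protocol for $W_p^p$ communicates at least $\varepsilon^{-d/p+\delta}$ bits. This holds even when the clients have at most $\varepsilon^{-d/p}$ points in total.

The proof is in Appendix D. One client can send a summary for the other to merge, so the bound applies to mergeable summaries. It also applies to the product of passes and memory for streams in arbitrary order.

### 4.4 Tightness of Space Complexity

On $[0,1]^d$, the plug-in estimator has expected error $O(n^{-1/d})$ for $W_1$ when $d\ge3$ (Fournier and Guillin, 2015). It has expected error $O(n^{-2/d})$ for $W_2^2$ when $d\ge5$ (Chizat et al., 2020).

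**Corollary 10 (Memory at the Statistical Rate).** The following bounds hold for streams of $n$ samples. The lower bounds persist if the error is relaxed by a factor $n^{o(1)}$.

| Quantity | Dimension | Error | Bits sufficient | Bits necessary |
|---|---|---|---|---|
| $W_1$ | $d\ge3$ | $O(n^{-1/d})$ | $O(n)$ | $n^{1-o(1)}$ |
| $W_2^2$ | $d\ge5$ | $O(n^{-2/d})$ | $O(n\log n)$ | $n^{1-o(1)}$ |

*Proof.* For $W_1$, round the samples to a grid with $\Theta(n)$ cells. A histogram of $n$ points on these cells takes $O(n)$ bits. For $W_2^2$, store each sample to precision $1/n$. The lower bounds follow from Theorem 8 with $\varepsilon=n^{-p/d+o(1)}$. ∎

**Remark 11 (Smaller Memory and Communication).** With memory $n^\sigma$, the worst-case error for $W_1$ is at least $n^{-(2+\sigma)/(3d)-o(1)}$. The $\sqrt n$ budget that suffices on the line thus permits at best $n^{-5/(6d)-o(1)}$. With polylogarithmic memory, the sample complexity rises from at most $O(\varepsilon^{-d})$ to at least $\varepsilon^{-3d/2+o(1)}$. Theorem 9 is tight for $W_1$, since a grid histogram is a mergeable summary with $O(\varepsilon^{-d})$ counters.

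## 5 Application: Auditing Fairness

The $W_1$ distance between a model's output distributions on two groups measures demographic disparity (Jiang et al., 2019). Basu and Chanda (2025) audit this quantity in sublinear space for scalar predictions.

For a model with $d\ge3$ bounded outputs, any pair of distributions on the cube can occur. By Theorem 8, a general-purpose auditor that attains the statistical rate needs nearly as much memory as a log of all predictions. By Theorem 9, a federated auditor cannot polynomially improve on exchanging histograms.

## 6 Discussions and Future Works

For general distributions in three or more dimensions, we determine the memory exponent of $W_1$ estimation at the statistical rate, and the size exponent of mergeable summaries. Three questions remain open.

First, our wires must pass one another, so the proof does not cover the plane. Second, our distributions have atoms. The optimal memory for densities bounded above and below, as Basu and Chanda assume on the line, may be smaller. Third, Theorem 8 is known to be tight only at the statistical sample size. We do not know whether the stronger tradeoff $nS\ge\varepsilon^{-2d+o(1)}$ holds for $W_1$.

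# Appendix

## A Construction of the Hard Minimum Cut

### A.1 Two Ingredients

**Lemma 12 (Sparse Moment Matching).** Let $t\ge1$ be an integer and $q=40(t+1)^4$. There are permutation-invariant distributions $\alpha_0,\alpha_1$ on $\{0,1\}^q$ that agree on every $t+1$ coordinates. For $\xi\sim\alpha_b$, the Hamming weight satisfies $\mathbb P[|\xi|=b]\ge0.9$ and $\mathbb E|\xi|\le5$.

*Proof.* Put $s=t+1$ and $a_j=40j^4$ for $0\le j\le s$. Lagrange interpolation gives $P(1)=\sum_j\ell_jP(a_j)$ for all polynomials of degree at most $s$, with $\ell_0>0$. For $j\ge1$, taking products over $i\in[s]\setminus\{j\}$,

$$a_j|\ell_j|\le\prod_i\frac{i^2}{|i^2-j^2|}\prod_i\frac{i^2}{i^2+j^2}\le\frac{2(s!)^2}{(s-j)!(s+j)!}\,2^{-(j-1)}\le4\cdot2^{-j}.$$

Hence $\sum_{j\ge1}a_j|\ell_j|\le4$ and $\sum_{j\ge1}|\ell_j|\le0.1$. The two measures

$$\sum_{\ell_j>0}\ell_j\delta_{a_j}\qquad\text{and}\qquad\delta_1+\sum_{\ell_j<0}|\ell_j|\delta_{a_j}$$

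have equal moments up to order $s$, and their common mass is at least one. Normalise them and use them as the laws of $|\xi|$ under $\alpha_0$ and $\alpha_1$. The bounds on $|\xi|$ follow. Given $|\xi|$, the mean of a monomial of degree $j$ is a polynomial of degree $j$ in $|\xi|$. So the marginals on $s$ coordinates agree. ∎

**Lemma 13 (Few Cycles).** For all $q,h\ge1$ there is $c\in(0,1/2)$ with the following property. For every $k$, there is a bipartite multigraph $(U,W,E)$ with $|U|=|W|=k$, formed by $q$ perfect matchings, in which every edge set $F$ with $|F|\le ck$ satisfies $|F|\le(1+1/h)|V(F)|$.

*Proof.* Choose the matchings independently and uniformly. For $v\le2ck$, the probability that some $v$ vertices span at least $(1+1/h)v$ edges is at most

$$\binom{2k}{v}2^{qv}(v/k)^{(1+1/h)v}\le\big(2e\,2^q(2c)^{1/h}\big)^v.$$

For small $c$ this is at most $3^{-v}$, and the sum over $v\ge1$ is less than one. ∎

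### A.2 Proof of Lemma 4

For an integer $t\ge4$, put

$$q=40(t+1)^4,\qquad\eta=\frac1{120q^3},\qquad r=\lceil8\ln(1/\eta)\rceil.$$

Since $r=O(\log t)$, we can choose $t$ with $t^\gamma\ge100r$. Then choose $h\ge t$ with $h^\gamma\ge4qr$. Take $c$ and the graph from Lemma 13, and index the message bits by $W$.

For $D\le1$, use the identity encoding, let the inputs be the outputs, and set $\lambda_D=1$. For $D>1$, we use the codes for $D/t$ and $D/h$ inductively.

**Step 1: The encoding.** Draw independent uniform bits $\sigma_v$ for $v\in U\cup W$. Independently for each $w\in W$, draw $(\xi_e)_{e\ni w}\sim\alpha_{z_w}$. For each edge $e=uw$, put

$$\sigma_e=\sigma_u\oplus\sigma_w\oplus\xi_e.$$

For each $v\in U\cup W\cup E$, create two nodes $g_v^0,g_v^1$. The *intended value* of $g_v^i$ is $\mathbf 1[\sigma_v=i]$. The intended values form four vertex blocks and $2q$ edge blocks, each of length $k$. Encode the vertex blocks by $\mathrm{Enc}_{D/t}$ and the edge blocks by $\mathrm{Enc}_{D/h}$, independently. The nodes $g_v^i$ are the outputs of the corresponding networks.

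The codeword $\mathrm{Enc}_D(z)$ consists of $r$ independent copies of this whole construction. Its length is at most

$$k(hD)^\gamma\,\big(4rt^{-\gamma}+2qrh^{-\gamma}\big)\le k(hD)^\gamma,$$

which proves (a). Set $\lambda_D=\min(\lambda_{D/t},\lambda_{D/h})/100$. Then $\lambda_D\ge(hD/t)^{-\gamma}/100\ge(hD)^{-\gamma}$.

**Step 2: The degree.** It suffices to treat a monomial. Its expectation factors over the $r$ copies, so consider one copy. Suppose the monomial has degree $j_V$ in the encoded vertex blocks and $j_E$ in the encoded edge blocks.

By induction, its expectation given $\sigma$ is a linear combination of characters $\chi_A(\sigma)\chi_F(\sigma)$, where $A\subseteq U\cup W$, $F\subseteq E$, and

$$|A|\le tj_V/D,\qquad|F|\le\min(j_E,\;hj_E/D).$$

Averaging over the vertex bits annihilates such a character unless $A$ is exactly the set of odd-degree vertices of $F$. In that case its mean is $\prod_w\mathbb E\,\chi_{F_w}(\xi)$, where $F_w$ is the set of edges of $F$ at $w$. By Lemma 12, the factor at $w$ depends on $z_w$ only if $|F_w|\ge t+2$.

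Since $|F|\le ck$, Lemma 13 gives

$$\sum_{v\in V(F)}(\deg_Fv-2)=2(|F|-|V(F)|)\le4|F|/h.$$

Every vertex of degree one lies in $A$. So the number of vertices of degree at least $t+2$ is at most

$$\frac{|A|+4|F|/h}{t}\le\frac{|A|}t+\frac{|F|}h\le\frac{j_V+j_E}D.$$

This proves (c).

**Step 3: The decoder.** Define a switch by

$$\varphi(a,b;s,s')=\min_{v,v'\in\{0,1\}}\big[(a-v)_++(v'-v)_++(v'-b)_++(v-s')_++(s-v')_+\big].$$

It is $1$-Lipschitz in each argument. Checking the four choices of $(v,v')$ gives

$$\varphi(a,b;0,1)=0,\qquad\varphi(a,b;1,0)=1+(a-b)_+.$$

In each copy, give every $w\in W$ a node $o_w$ and the energy $\lambda_D\Gamma_w$, where

$$\Gamma_w=o_w+2\sum_{i=0}^1\min_{a_i\in\{0,1\}}\Big[\varphi(a_i,o_w;g_w^i,g_w^{1-i})+\sum_{e=uw}\sum_{j=0}^1\varphi\big(g_u^{1\oplus i\oplus j},a_i;g_e^j,g_e^{1-j}\big)\Big].$$

Call the nodes $g_w^i$ and $g_e^j$ with $e\ni w$ the *controls* of $w$. Among the decoder terms they occur only in $\Gamma_w$, and changing one of them changes $\Gamma_w$ by at most $8$. When all controls have their intended values,

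$$\Gamma_w=\text{const}+o_w+2\Big(\max_{e\ni w}y_e-o_w\Big)_+,\qquad y_e=g_u^{1\oplus\sigma_w\oplus\sigma_e}\ \text{ for }e=uw.\tag{2}$$

The intended value of $y_e$ is $\xi_e$. If the maximum in (2) is fixed at $b$, then $\Gamma_w=\text{const}+|o_w-b|$.

**Step 4: Correctness.** Fix $w$ and one copy. Let $W'$ be the set of vertices of $W$ within distance two of $w$. Consider three events.

1. The nodes $g_u^i$ at neighbours $u$ of $w$, and all controls of vertices in $W'$, are pinned to their intended values with strength $100\lambda_D$. There are at most $6q^3$ such nodes, so this fails with probability at most $1/20$.

2. We have $\sum_{e\ni w}\xi_e=z_w$. This fails with probability at most $1/10$.

3. If exactly one edge $e=uw$ at $w$ has $\xi_e=1$, then at most $50$ edges at $u$ carry a one. The edges from $u$ to other vertices carry at most $5$ ones in expectation, independently of the string at $w$. By Markov's inequality, this fails with probability at most $1/10$.

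Suppose all three events hold, which has probability at least $3/4$. By Lemma 2(a), fix all controls of vertices in $W'$. Every decoder term containing a node $g_u^i$, for $u$ adjacent to $w$, now has the form (2).

If $z_w=0$, every $y_e$ at $w$ has intended value zero. The terms (2) are nondecreasing in these nodes, so we may fix them all at zero.

If $z_w=1$, let $e=uw$ be the edge with $\xi_e=1$. The node $y_e=g_u^{\sigma_u}$ is selected only by those edges at $u$ that carry a one. Raising it therefore costs at most $2\cdot50\lambda_D$, and we may fix it at one.

In both cases the maximum in (2) is fixed at $z_w$, whatever the values of the nodes $o_{w'}$. Thus $o_w$ is pinned to $z_w$ with strength $\lambda_D$.

Finally, let output $w$ be a vote of weight $\lambda_D$ among the $r$ copies of $o_w$. By Hoeffding's inequality, more than half of the copies succeed, except with probability $e^{-r/8}\le\eta$. Lemma 2(b) gives (b). ∎

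### A.3 Proof of Theorem 5

Apply Lemma 4 with $\gamma/3$, a large $k$ and $D=k$. Let $B_0$ be the codeword length. Encode a bit $b$ as $\mathrm{Enc}_k(b,\dots,b)$. By Lemma 4(c), every polynomial of degree at most $ck$ has a mean independent of $b$.

By Markov's inequality, at least $3k/4$ outputs are pinned to $b$ with probability at least $1-4\eta\ge7/8$. A vote among the outputs then has strength $\lambda_kk/2$. Put

$$\Lambda=\lfloor\min(\lambda_kk/2,\;ck)\rfloor,\qquad\eta'=\frac1{100B_0},\qquad r'=\lceil8\ln(1/\eta')\rceil.$$

Take $r'$ independent repetitions of this construction, and combine them by a final vote of weight $\Lambda$. Join each of the $B=r'B_0$ inputs to its own socket by a buffer of weight one. This is $\mathcal G$. For large $k$ we have $k^{1-\gamma/2}\le\Lambda\le B\le k^{1+\gamma/2}$, so $\Lambda\ge B^{1-\gamma}$.

Define $\mathcal D_b$ recursively. Encode $b$ into $B$ bits as above, and encode each of these independently in the corresponding subtree.

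*Decoding.* We claim that decoding fails with probability at most $\eta'$ at every height. A leaf never fails. At height $\ell$, consider one repetition. If all its $B_0$ children decode correctly, Lemma 2(c) shows that it is fed exactly its codeword, with every weight multiplied by $\Lambda^{\ell-1}$. So it fails with probability at most $1/8+B_0\eta'\le1/4$. The repetitions are independent. Hence the final vote pins the output to $b$ with strength $\Lambda^\ell$, except with probability $e^{-r'/8}\le\eta'\le0.01$.

*Indistinguishability.* The claim is trivial at height zero. A monomial of degree less than $\Lambda^\ell$ has degree at least $\Lambda^{\ell-1}$ in fewer than $\Lambda$ children. By induction, its conditional mean depends on fewer than $\Lambda\le ck$ of the $B$ child bits. The joint law of these bits does not depend on $b$. ∎

## B Geometric Realisation: Proof of Theorem 6

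**Step 1: The full network.** Write $f$ as an OR of minterms, so that all variables occur equally often. A vote among $v_1,v_2,\bot$ computes AND, and a vote among $v_1,v_2,\top$ computes OR, both with strength one. We thus obtain a fixed network that, when fed the literals of a row $x_i$, pins its output to $f(x_i)$ with strength one.

Attach a copy of this network, at height zero, to every leaf of $\mathcal T_L$. Write $y_j$ for the literal fed to input $j$, and $o$ for the root. For each input $j$, add the terms

$$(g_j-g_\top)_++(g_\bot-g_j)_+.\tag{3}$$

These vanish on Boolean assignments. Add also $K|g_o-g_\bot|$ if $\beta=0$, and $K|g_o-g_\top|$ if $\beta=1$.

Let $\mathrm{OPT}_\beta(x)$ be the minimum energy after feeding $y$. If $f(x)$ decodes to $b$, Lemma 2(c) gives

$$\mathrm{OPT}_0(x)-\mathrm{OPT}_1(x)=(2b-1)K.\tag{4}$$

Height $\ell\ge1$ contributes weight $O(B^{L-\ell}\Lambda^{\ell-1})=O(N)$. So the total arc weight is $A=O(LN)$.

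**Step 2: The drawing.** Put $\kappa=1/(3\lceil B^{1/d}\rceil)$. Divide the unit cube into $\lceil B^{1/d}\rceil^d$ equal cells, and take the central closed subcube of side $\kappa$ in $B$ of them. Let $\Omega$ be the open unit cube with these subcubes removed.

Mark three rational points in the relative interior of one facet of the unit cube. These are the *ports* for $\bot$, $\top$ and the output. Each subcube inherits three ports by scaling.

We draw a finite lattice graph inside $\Omega$, touching its boundary only at ports. Its vertices are partitioned into connected *classes*, one for each vertex of $\mathcal G$, with these properties:

- Every two classes are joined by an edge.
- The classes of $\bot$ and $\top$ contain all ports with the respective label.
- The output class contains the outer output port.
- The class of socket $i$ contains the output port of subcube $i$.

To construct it, draw a short perpendicular stub at each port. For each vertex of $\mathcal G$, draw a small segment with sufficiently many stubs attached. Choose all these pieces disjoint, axis-parallel and rational. Then join the required pairs of stubs, one pair at a time. Since $d\ge3$, removing finitely many segments from $\Omega$ leaves a connected open set. Each connection can therefore be a simple axis-parallel path with rational corners that avoids everything drawn earlier.

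Take a common denominator $M$ for all coordinates, including those of the subcubes, and subdivide into edges of length $1/M$. Assign the interior of a path between two classes to either class. Draw the height-zero network in the same way, with no subcubes and with the same $M$.

Now place a scaled drawing of each child inside its subcube, recursively. The ports join the drawings into a graph $H$. A copy at height $\ell$ has edge length $\kappa^{L-\ell}/M$. Each vertex of the full network corresponds to a connected class of $H$ with graph diameter $O(L)$.

**Lemma 14 (Separation).** Let $ab$ be an edge of $H$ with length $u$ and midpoint $w$. Every other vertex $v$ of $H$ satisfies $\|v-a\|\ge\kappa u$, $\|v-b\|\ge\kappa u$, and

$$\|v-w\|\ge u/2+\kappa^2u/2.$$

*Proof.* Work in the copy containing $ab$, and let $\Omega'$ be its open region. The complement of $\Omega'$ consists of the subcubes and the exterior. Each of these pieces is a union of closed lattice cells, and together they contain all vertices of other copies.

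A vertex of the same copy, or of a piece that does not contain $a$, is at distance at least $u$ from $a$. If $a$ and $v$ lie in the same piece, then $a$ is a port. The same argument in the adjacent copy then gives distance at least $\kappa u$. The case of $b$ is identical.

Choose coordinates with $a=0$ and $b=ue_1$. The box $(0,u)\times(-u,u)^{d-1}$ lies in $\Omega'$ and contains no lattice point, so it does not contain $v$. We have

$$\|v-w\|^2-u^2/4=\|v\|^2-uv_1.$$

If $v_1\le0$, this is at least $\kappa^2u^2$. The case $v_1\ge u$ is symmetric. Otherwise some other coordinate of $v$ has magnitude at least $u$, and the expression is at least $3u^2/4$. Hence $\|v-w\|\ge\frac u2\sqrt{1+4\kappa^2}\ge\frac u2(1+\kappa^2)$. ∎

**Step 3: The measures.** Set $\tau=(\kappa^{L+2}/(2M))^p$. Choose a representative of each class, and give it the name of the corresponding network vertex. For $\bot$ and $\top$, choose the endpoints of an edge that joins their classes in the top copy.

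Replace every arc $a\to b$ by a path of $O(L)$ edges of $H$ between the representatives, running first through the class of $a$ and then through that of $b$. Give each step of the path the weight of the arc. Define unnormalised measures by adding the following masses.

| Item | Mass added to $\mu$ | Mass added to $\nu$ | Resulting term, up to a constant |
|---|---|---|---|
| Step $v\to v'$ of weight $c$ | $c$ at $v'$ | $c$ at the midpoint | $c(g_v-g_{v'})_+$ |
| Input $j$ | $2+2y_j$ at $j$, and $4-2y_j$ at $\bot$ | $3$ at $j$, and $3$ at $\bot$ | $(1-2y_j)(g_j-g_\bot)$ |
| Terminals | $A$ at $\bot$, and $A$ at $\top$ | $2A$ at $w_*$ | $A\lvert g_\top-g_\bot-\tau\rvert$ |

Here $w_*$ is the point on the edge $\bot\top$ with $\|w_*-\top\|^p-\|w_*-\bot\|^p=\tau$. Both measures have total mass $Z_\beta=O(L^2N)$, independent of $x$. Dividing by $Z_\beta$ gives $\mu_x^\beta$ and $\nu^\beta$.

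All unnormalised masses have a common denominator independent of $L$, which proves (b).

For (a), we first decide at random whether to sample from the fixed part of $\mu_x^\beta$ or from its input part. In the second case, take a noisy read and choose a uniform occurrence $j$ of the variable read. Evaluate that literal on the noisy bit. Output $j$ if the result is one, and $\bot$ otherwise. The first outcome has probability $(2+2y_j)/6$, as required.

**Step 4: The cost.** Let $\mathcal F(g)$ be the objective in (1) for the unnormalised measures, with $V=V(H)$. Define $\widetilde{\mathcal F}\le\mathcal F$ by restricting each maximum. For a point of $\nu$ inside an edge, keep only the endpoints of that edge. For a point at a vertex, keep only that vertex. Then $\widetilde{\mathcal F}$ is the sum of the last column of the table, plus a constant independent of $x$ and $g$.

We have $\widetilde{\mathcal F}=\mathcal F$ on $[0,\tau]^V$. Indeed, by Lemma 14 and $(s+s')^p\ge s^p+s'^p$, every omitted vertex costs at least $\tau$ more than a retained one. For $w_*$ this holds when $L$ is large, because $w_*$ tends to the midpoint of an edge of fixed length while $\tau\to0$.

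It remains to minimise $\widetilde{\mathcal F}$. The terms along a path sum to at least the term of the original arc, with equality when $g$ is constant on classes. So it suffices to consider such $g$.

Translate so that $g_\bot=0$. Moving $g_\top$ to $\tau$ does not increase the objective, since the arcs have total weight $A$. Next, clip all values to $[0,\tau]$. This increases no arc term. It also does not increase the sum of an input term and its two terms (3), because that sum is nonincreasing in $g_j$ below $0$ and nondecreasing above $\tau$.

For $g$ in this box, the objective is the average of its values at the assignments $\tau\mathbf 1[g>s]$, with $s$ uniform in $(0,\tau)$. Hence some minimiser takes values in $\{0,\tau\}$. There $\mathcal F=\widetilde{\mathcal F}$, so the two functions have the same minimum.

On Boolean values, $|g_j-y_j|=y_j+(1-2y_j)g_j$. We conclude that

$$Z_\beta\,W_p^p(\mu_x^\beta,\nu^\beta)=C_\beta+\tau\sum_jy_j-\tau\,\mathrm{OPT}_\beta(x),$$

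where $C_\beta$ is known and independent of $x$. Subtracting the two identities and using (4),

$$\big(Z_1W_p^p(\mu_x^1,\nu^1)-C_1\big)-\big(Z_0W_p^p(\mu_x^0,\nu^0)-C_0\big)=(2b-1)\tau K.$$

Errors smaller than $\tau K/(Z_0+Z_1)$ preserve the sign of this quantity. This proves (c). ∎

## C Memory Bound for Noisy Reads: Proof of Theorem 7

Fewer than $K$ reads touch fewer than $K$ rows, so their law does not depend on $b$. Thus $n\ge K$. Also $K\le N$, since otherwise $\mathcal D_0=\mathcal D_1$. We may therefore assume $T\le N$.

**Step 1: Fixing the positions.** Divide the stream into $T$ batches of at most $N^{1-\gamma}$ reads. The probability that some batch reads some row at least $m$ times is at most $TN\cdot N^{-\gamma m}\le1/N$.

By averaging, fix the public randomness and the sequence of positions so that this does not happen, and so that the success probability is at least $0.8$. The noise in the reads remains random.

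Let $\Pi_x^t$ be the joint law of the memory states at the ends of the first $t$ batches. Let $\psi_t(x)=\sqrt{\Pi_x^t}$. This is a unit vector indexed by sequences of states.

**Step 2: The total sensitivity is small.**

**Lemma 15.** Fix $x$, and for each $i\in[N]$ let $x^{(i)}$ agree with $x$ outside row $i$. Then

$$\sum_i\|\psi_t(x)-\psi_t(x^{(i)})\|^2\le8^m\,tS.$$

*Proof.* Fix a batch and the states before it. Let $Y$ be the bits read in the batch and $M$ the next state. Let $L_i(Y)$ be the likelihood ratio of $x^{(i)}$ to $x$. It depends only on the reads of row $i$. So, under $x$, the variables $L_i$ are independent, have mean one, and lie in $[2^{-m},2^m]$. Hoeffding's lemma gives

$$\mathbb E\exp\Big(\sum_i\theta_i(L_i-1)\Big)\le\exp\big(4^m\|\theta\|^2/8\big).$$

For a state $s$ of positive probability, put $v_i(s)=\mathbb E[L_i-1\mid M=s]$. By Jensen's inequality,

$$\langle\theta,v(s)\rangle\le4^m\|\theta\|^2/8+\ln\frac1{\mathbb P[M=s]}.$$

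Take $\theta=4^{1-m}v(s)$ and average over $s$. Since $M$ has at most $2^S$ values, we get $\mathbb E\|v(M)\|^2\le4^mS$.

The likelihood ratio of the next state is $\rho_i=1+v_i(M)\ge2^{-m}$. The Kullback–Leibler divergence of its law under $x$ from its law under $x^{(i)}$ is therefore

$$\mathbb E[\rho_i-1-\ln\rho_i]\le\mathbb E\frac{(\rho_i-1)^2}{\rho_i}\le2^m\,\mathbb E\,v_i(M)^2.$$

Sum over $i$ and apply the chain rule over batches. This gives $\sum_i\mathrm{KL}(\Pi_x^t\,\|\,\Pi_{x^{(i)}}^t)\le8^mtS$. The inequality $\|\sqrt P-\sqrt Q\|^2\le\mathrm{KL}(P\|Q)$ finishes the proof. ∎

**Step 3: A potential that measures degree.** From now on, norms of functions are $L^2$ norms under the distribution in the theorem. Let $\mathcal P_l$ be the space of vector-valued polynomials in $z$ of degree at most $l$. For a vector-valued function $\phi(z)$, define

$$\mathcal N(\phi)=\sum_{l\ge0}\operatorname{dist}(\phi,\mathcal P_l)^2.$$

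Multiplication by $\chi_I(z)$ is an isometry that maps $\mathcal P_l$ into $\mathcal P_{l+|I|}$. Hence

$$\mathcal N(\chi_I\phi)\le\mathcal N(\phi)+|I|\,\|\phi\|^2.\tag{5}$$

A *chart* $a\in[m]^N$ selects one position in each row. Let $u$ consist of the bits at all other positions. Then $u$ is uniform and independent of $(b,z)$, and $(u,z)$ determines $x$. So every function of $x$ has an orthogonal expansion

$$\psi(x)=\sum_R\chi_R(x)\,\psi_R^a(z),$$

where $R$ ranges over sets of unselected positions. Put $\mathcal N^a(\psi)=\sum_R\mathcal N(\psi_R^a)$. Equivalently,

$$\mathcal N^a(\psi)=\sum_{l\ge0}\operatorname{dist}(\psi,\mathcal P_l^a)^2,$$

where $\mathcal P_l^a$ consists of the functions that have degree at most $l$ in $z$ for each fixed $u$.

Let $J(R)$ be the set of rows that meet $R$. Let $x^{(i)}$ be obtained by resampling row $i$ subject to its parity. Orthogonality and Lemma 15 give, in any chart,

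$$\sum_R|J(R)|\,\|(\psi_t)_R^a\|^2=\frac12\sum_i\mathbb E\|\psi_t(x)-\psi_t(x^{(i)})\|^2\le8^mTS.\tag{6}$$

**Step 4: The potential grows slowly.** We follow it through two operations.

*Processing a batch.* Every row has a position that batch $t$ does not read. Choose a chart $a$ made of such positions. Then the transition probabilities for this batch depend only on $u$, and $\psi_t=V(u)\psi_{t-1}$, where

$$V(u)\,\mathbf e_\pi=\sum_s\sqrt{\mathbb P[M=s\mid\pi,u]}\;\mathbf e_{(\pi,s)}.$$

This map is an isometry, and it preserves membership in $\mathcal P_l^a$. Thus $\mathcal N^a(\psi_t)\le\mathcal N^a(\psi_{t-1})$.

*Changing the chart from $a$ to $a'$.* For a set $R$ avoiding $a$, let $I$ be the set of rows $i$ with $(i,a_i')\in R$. Obtain $R'$ by complementing $R$ within these rows. The map $R\mapsto R'$ is a bijection onto the sets avoiding $a'$, and $\chi_R(x)=\chi_{R'}(x)\chi_I(z)$. Hence $\psi_{R'}^{a'}=\chi_I\psi_R^a$, with $I\subseteq J(R)$. By (5) and (6),

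$$\mathcal N^{a'}(\psi_t)\le\mathcal N^a(\psi_t)+8^mTS.$$

The potential starts at zero, and there are fewer than $T$ changes of chart. So, in the last chart, $\mathcal N^a(\psi_T)\le8^mT^2S$.

**Step 5: Conclusion.** Let $l=\lceil K/2\rceil-1$, and let $\phi$ be the orthogonal projection of $\psi_T$ onto $\mathcal P_l^a$. The distances in the definition of $\mathcal N^a$ are nonincreasing in $l$, so

$$\|\phi\|\le1,\qquad\|\psi_T-\phi\|^2\le2\cdot8^mT^2S/K.$$

Let $P$ be the coordinate projection onto the state sequences that output one. For each $u$, the function $\|P\phi(u,z)\|^2$ is a polynomial in $z$ of degree at most $2l<K$. Its mean therefore does not depend on $b$. By Cauchy–Schwarz,

$$0.3\le\mathbb E\big[(2b-1)\|P\psi_T(x)\|^2\big]\le\mathbb E\,\Big|\|P\psi_T(x)\|^2-\|P\phi(x)\|^2\Big|\le2\|\psi_T-\phi\|.$$

Thus $T^2S=\Omega(K)$. ∎

## D Communication Bound: Proof of Theorem 9

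Use Theorem 6 with $f(a_0,a_1,j,w)=a_j\oplus w$. Choose $B$ and $L$ as in the proof of Theorem 8. Draw $z\sim\mathcal D_b$, and then a uniform $x$ with $f(x)=z$.

In each row, the first client receives $(a_0,a_1)$ and the second receives $(j,w)$. By Theorem 6(b), they can form multisets whose union has empirical measure $\mu_x^\beta$, without communicating. The number of points is $O(L^2N)\le\varepsilon^{-d/p}$, because $N\le\varepsilon^{-1/\theta}$ and $1/\theta<d/p$.

A protocol with $C$ bits therefore gives a protocol with $C'=O(C+1)$ bits that guesses $b$ with probability at least $0.9$. Fix its randomness. Its acceptance indicator is a sum of at most $2^{C'}$ rectangles $\phi(a)\phi'(j,w)$, where $\phi,\phi'$ are $\{0,1\}$-valued.

The function $f$ is balanced. So the law of $x$ given $z$ has density $\sum_I\chi_I(z)\chi_I(f(x))$ with respect to the uniform law. The probability of a rectangle given $z$ is thus $\sum_I\rho_I\chi_I(z)$, where

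$$\rho_I=\mathbb E_j\big[\widehat\phi(I_j)\,\widehat{\phi'_j}(I)\big],\qquad I_j=\{(i,j_i):i\in I\},\qquad\phi'_j=\phi'(j,\cdot).$$

A fixed set $R$ of the first client's positions has the form $I_j$ with probability at most $2^{-|R|}$ over $j$. By Cauchy–Schwarz and Parseval's identity,

$$\sum_{|I|\ge K}|\rho_I|\le\Big(\mathbb E_j\sum_{|I|\ge K}\widehat\phi(I_j)^2\Big)^{1/2}\le2^{-K/2}.$$

The terms with $|I|<K$ have equal means under $\mathcal D_0$ and $\mathcal D_1$. So the two acceptance probabilities differ by at most $2\cdot2^{C'-K/2}$. They must differ by at least $0.8$, which gives $C=\Omega(K)=\Omega(N^{1-\gamma})$. Since $N\ge\varepsilon^{-1/\theta}/B$ and $(1-\gamma)/\theta\to d/p$ as $\gamma\to0$, the theorem follows. ∎
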